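# Shallow-Light Routing and Virtual Private Networks with k Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study network design in undirected graphs when every demand must be carried on $k$ edge-disjoint paths, with the same $k$ for all demands. We give randomized polynomial-time algorithms whose guarantees do not depend on $k$.

- For a single sink, we find one routing that is both short and cheap. The $k$ paths of *each* demand have total length within $1+\varepsilon$ of the shortest possible. The buy-at-bulk cost is within $O(1/\varepsilon^2)$ of optimal, *simultaneously* for every nondecreasing concave cost function shared by the edges.
- In particular, shallow-light trees have an analogue for every edge-connectivity.
- For *virtual private network design* with $k$ edge-disjoint paths per pair, we find one solution that is within a constant factor of optimal for all such cost functions.

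For vertex-disjoint paths, the single-sink results hold with an extra factor $k^{O(1)}$ in cost, and we give a $k^{O(1)}$-approximation for virtual private network design with any one cost function. With vertex-disjoint paths, a simultaneous guarantee must lose $\Omega(\sqrt k)$.

## Keywords

Network design, survivability, shallow-light trees, randomized algorithms

## 1. INTRODUCTION

Gupta, Kumar and Roughgarden [18] used random sampling to approximate connected facility location, virtual private network design and single-sink buy-at-bulk, and asked whether the method can handle harder problems. A single edge failure can disconnect the networks they build. We show that sampling can produce networks that survive any prescribed number of edge failures, without knowing the price of capacity. With a single sink, it can also keep every route nearly shortest.

Throughout, $G=(V,E)$ is an undirected graph with non-negative edge costs $c_e$, and $k\ge1$ is part of the input. Parallel edges are allowed. A *route* between two vertices is the union of $k$ edge-disjoint paths between them, and $d(u,v)$ is the least cost of such a route. The route from a vertex to itself is empty. A *cost function* is a nondecreasing concave function $f$ on $[0,\infty)$ with $f(0)=0$. All instances are assumed feasible.

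**Single-Sink Buy-at-Bulk** ($k$-SSBB). The input includes a root $r$ and demands $D\subseteq V-r$ with positive integer weights $w_j$. A *routing* $H$ gives each demand $j$ a route $H_j$ to $r$. The *load* of an edge is $x_e=\sum_{j:e\in H_j}w_j$, and
$$\mathrm{cost}_f(H)=\sum_e c_e f(x_e).$$
We write $Z_f^*$ for the minimum of this cost over all routings. The choice $f(x)=\min\{x,M\}$ gives *rent-or-buy*, the rooted form of connected facility location.

**Shallow-Light Subgraphs.** Here we want a subgraph that contains, for each $j\in D$, a route to $r$ of cost close to $d(j,r)$. Its total cost should be close to that of the cheapest subgraph containing any route for each demand.

**Virtual Private Network Design** ($k$-VPND). Each vertex has non-negative integer thresholds $b_{out}(v)$ and $b_{in}(v)$. It is a *sender* if the first is positive and a *receiver* if the second is. A non-negative traffic matrix is *valid* if its row sums are bounded by $b_{out}$ and its column sums by $b_{in}$. A solution fixes a route $H_{ij}$ for every sender $i$ and receiver $j$. The capacity $u_e$ is the maximum, over valid matrices, of the total traffic of the pairs whose routes contain $e$. The cost is $\sum_e c_ef(u_e)$.

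### *Our Results*

All hidden constants are absolute.

1. For every $k$-SSBB instance and $\varepsilon\in(0,1]$, we find a routing $H$ with
$$c(H_j)\le(1+\varepsilon)\,d(j,r)\ \text{ for all } j,\qquad \mathrm{cost}_f(H)\le O(\varepsilon^{-2})\,Z_f^*\ \text{ for all } f$$
(Theorem 4.1). The optimum $Z_f^*$ is tailored to $f$ and has no restriction on route lengths.

2. The special case in which $f(x)=1$ for $x>0$ gives shallow-light subgraphs for every $k$. We prove this case first (Theorem 3.1).

3. For every $k$-VPND instance we find a solution that is an $O(1)$-approximation for all cost functions at once (Theorem 5.1).

4. For vertex-disjoint paths, the first two results hold with an extra factor $k^{O(1)}$ in cost, and $k$-VPND has a $k^{O(1)}$-approximation for each fixed $f$ (Theorem 6.1). A simultaneous guarantee must lose $\Omega(\sqrt k)$ if paths are vertex-disjoint, or if demands may require different numbers of paths (Proposition 6.3).

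Our constants are large and have not been optimized. The factor $\varepsilon^{-2}$ cannot be reduced below order $\varepsilon^{-1}$, even for $k=1$ [20].

The main difficulty is the following. When $k=1$, a demand can walk to a nearby demand and follow its route. For larger $k$, its paths may end at $k$ different demands, and it may have to pay for the worst of their routes. It must therefore avoid demands whose routes are longer than its own. Our Isolation Lemma (Lemma 2.6) bounds the demands that cannot do so cheaply, with no dependence on $k$.

### *Related Work*

For $k=1$, shallow-light trees are due to Awerbuch, Baratz and Peleg [2], and Khuller, Raghavachari and Young [20] found the optimal trade-off. Guha, Meyerson and Munagala [14] gave the first constant-factor approximation for SSBB. Goel and Post [12] used shallow-light trees to construct one tree that is within a constant factor of optimal for all cost functions. We borrow their reduction to a geometric sequence of rent-or-buy solutions. Their theorem does not bound the lengths of individual routes, and we know of no earlier result with both of our guarantees even for $k=1$. (Our routes need not form a tree in that case.)

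VPN design was introduced in [10, 11], and [18] gave the first constant factor for general thresholds. Grandoni and Rothvoß [13] reduced the concave-cost version to SSBB, and Section 5 adapts their vertex-cover argument. These results are for $k=1$. Chekuri et al. [4] studied a different model of resilience, in which backup capacity is added to a primary network.

Antonakopoulos et al. [1] introduced buy-at-bulk with disjoint paths and gave a constant factor for one sink, $k=2$ and one cable type. For one sink, Chekuri and Korula [6] obtained a polylogarithmic ratio for $k=2$ with a fixed number of cable types, and the ratio $2^{O(\sqrt{\log |D|})}$ for fixed $k$. Gupta, Krishnaswamy and Ravi [16] gave a polylogarithmic ratio for two edge-disjoint paths between arbitrary pairs. Chekuri and Jain [5] list even a polylogarithmic ratio for $k\ge3$ as open. Bodwin et al. [3] study light subgraphs under a different requirement, that of preserving all distances after failures.

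Several of our tools are known. The sampling analysis follows [17, 18], and it was applied to higher connectivity in [6, 15]. For graphs, Lemma 2.4 follows from the Lovász–Cherkassky theorem [8, 21]. Chuzhoy and Khanna [9] proved versions of it for element and vertex connectivity; see also [7]. Lemma 2.5 rests on the classical fact that minimum isolating cuts can be chosen disjoint. We prove the forms that we need.

We use two algorithms as black boxes. Both approximate the cheapest subgraph with $k$ disjoint paths to $r$ from each vertex of a given set. Jain's algorithm [19] has ratio 2 for edge-disjoint paths. Nutov's algorithm [22] has ratio $O(k\log k)$ for internally vertex-disjoint paths.

### *Organization*

Section 2 proves the Isolation Lemma. Sections 3, 4 and 5 treat shallow-light subgraphs, buy-at-bulk and VPN design. Section 6 covers vertex-disjoint paths and the lower bounds.

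## 2. THE ISOLATION LEMMA

### 2.1 Notation and Preliminaries

For use in Section 6, we work with objects slightly more general than graphs. A *network* $N$ is a collection of *links*, each a set of at least two points. Links have lengths $\ell_e\ge0$, and **links with more than two points have length zero**. Before Section 6, every network is a set of edges of $G$.

A *fan* from a point $j$ to a set $T\not\ni j$ consists of $k$ link-disjoint paths from $j$, each ending in $T$. Their endpoints need not be distinct. Let $\lambda_N(j,T)$ be the least total length of a fan in $N$, or $\infty$ if there is none. By Menger's theorem, a fan exists unless some set containing $j$ and avoiding $T$ is crossed by fewer than $k$ links.

A *potential* is a non-negative function $\pi$ on the points. Write $\nabla_e\pi=\max_{v\in e}\pi(v)-\min_{v\in e}\pi(v)$ and $a^+=\max\{a,0\}$. If $Q$ is a fan from $j$ to a set on which $\pi$ vanishes, then summing along its paths gives
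$$k\,\pi(j)\le\sum_{e\in Q}\nabla_e\pi. \tag{2.1}$$

LEMMA 2.1. *The value $\lambda_N(j,T)$ is the supremum, over potentials vanishing on $T$, of*
$$k\,\pi(j)-\sum_{e\in N}(\nabla_e\pi-\ell_e)^+.$$

PROOF. By (2.1), the expression is at most the length of any fan.

For the converse, represent each link by an arc of capacity 1 and cost $\ell_e$, joined from and to its points by free uncapacitated arcs. A shortest fan is then a minimum-cost flow of value $k$. By flow integrality and LP duality, $\lambda_N(j,T)$ is the supremum of $k\tau-\sum_e z_e$ over $\tau,z\ge0$ such that every $j$-$T$ path has $(\ell+z)$-length at least $\tau$. Given such $\tau$ and $z$, let $\pi(v)$ be the smaller of $\tau$ and the $(\ell+z)$-distance from $v$ to $T$. Then $\pi(j)=\tau$ and $(\nabla_e\pi-\ell_e)^+\le z_e$. □

LEMMA 2.2 (**Maximum Principle**). *Let $Q$ be a fan from $j$ to $I+r$, and let $P_i$ be a route from $i$ to $r$ for each $i\in I$. Then $Q\cup\bigcup_iP_i$ contains a route from $j$ to $r$ of length at most $\ell(Q)+\max_i\ell(P_i)$. An empty maximum is zero.*

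PROOF. Let $\pi$ be a potential with $\pi(r)=0$. Choose $i\in I+r$ maximizing $\tau=\pi(i)$, and put $P_r=\emptyset$. Write $\pi=\pi'+\pi''$, where $\pi'=\min\{\pi,\tau\}$. Then $\nabla_e\pi=\nabla_e\pi'+\nabla_e\pi''$, and $\pi''$ vanishes on $I+r$. Applying (2.1) to $\pi'$ on $P_i$ and to $\pi''$ on $Q$ gives
$$k\pi(j)\le k\tau+k\pi''(j)\le\sum_{e\in Q\cup P_i}\nabla_e\pi\le\ell(Q)+\ell(P_i)+\sum_{e\in Q\cup P_i}(\nabla_e\pi-\ell_e)^+.$$
The claim follows from Lemma 2.1. □

### 2.2 Uncrossing

LEMMA 2.3. *Given potentials $(\pi_j)_{j\in J}$, let $\varphi_j=(\pi_j-\max_{i\ne j}\pi_i)^+$. The $\varphi_j$ have disjoint supports. For each link $e$ there is a set $A_e\subseteq J$ with $|A_e|\le|e|$ and*
$$\sum_{j\in J}\nabla_e\varphi_j\le\sum_{j\in A_e}\nabla_e\pi_j.$$

PROOF. The function $\varphi_j$ is positive only where $\pi_j$ is the unique largest potential, so the supports are disjoint. Let $A$ consist of the indices whose support meets $e$. Then $|A|\le|e|$, and there is nothing to prove if $A$ is empty.

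If $A=\{a\}$, then $\nabla_e\varphi_a\le\nabla_e\pi_a+\max_{i\ne a}\nabla_e\pi_i$, so two indices suffice. If $|A|\ge2$, take a cyclic permutation $\sigma$ of $A$. For $a\in A$,
$$\nabla_e\varphi_a\le\max_{v\in e}\varphi_a(v)\le\max_{v\in e}\pi_a(v)-\min_{v\in e}\pi_{\sigma(a)}(v).$$
Summing over $a$ proves the claim with $A_e=A$. □

LEMMA 2.4 (**Packing**). *Let $J\subseteq T$, and suppose each $j\in J$ has a fan in $N$ to $T-j$. Then $\sum_{j\in J}\lambda_N(j,T-j)\le2\ell(N)$.*

PROOF. For each $j\in J$ take any potential $\pi_j$ vanishing on $T-j$, and define $\varphi_j$ as in Lemma 2.3. Then $\varphi_j$ vanishes on $T-j$, and $\varphi_j(j)=\pi_j(j)$. By (2.1) and Lemma 2.3,
$$\sum_jk\pi_j(j)\le\sum_{e\in N}\sum_j\nabla_e\varphi_j\le\sum_{e\in N}\Big(|e|\,\ell_e+\sum_j(\nabla_e\pi_j-\ell_e)^+\Big).$$
Since $|e|\,\ell_e\le2\ell_e$, Lemma 2.1 finishes the proof. □

The next lemma says that each deleted target deprives at most one point of its fan, although it may be an endpoint of many fans.

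LEMMA 2.5 (**Deletion**). *Let $J\subseteq T\subseteq T'$, and suppose each $j\in J$ has a fan in $N$ to $T'-j$. Then all but at most $|T'\setminus T|$ members $j$ of $J$ have a fan in $N$ to $T-j$.*

PROOF. For each exceptional $j$, choose a set $S_j$ that contains $j$, avoids $T-j$, and is crossed by as few links as possible. This number is less than $k$.

Apply Lemma 2.3 to the indicator functions of these sets. The resulting disjoint sets $S'_j=S_j\setminus\bigcup_{i\ne j}S_i$ have no more crossings in total than the $S_j$. Each $S'_j$ contains $j$ and avoids $T-j$, so it has at least as many crossings as $S_j$. Equality therefore holds for every $j$.

Thus fewer than $k$ links cross $S'_j$. Since $j$ has a fan to $T'-j$, the set $S'_j$ contains a point of $T'\setminus T$. Disjointness gives the bound. □

### 2.3 Isolated Demands

Suppose demands have positive *prices* $p_j$. Two prices have the same *type* if their ratio is an integer power of 4. For $F\subseteq D$, define
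$$F{\downarrow}j=\{i\in F-j:\ p_i\le p_j\}+r.$$
A demand $j$ is *$\eta$-isolated from $F$ in $U$* if $\lambda_U(j,F{\downarrow}j)>\eta p_j$.

LEMMA 2.6 (**Isolation Lemma**). *Let $U$ contain a route to $r$ for each member of $F$, and let the prices have at most $g$ types. For $\eta>0$, the members of $F$ that are $\eta$-isolated from $F$ in $U$ have total price at most $g\kappa\,\ell(U)/\eta$, where $\kappa=6$.*

PROOF. Let $J$ be the isolated members of one type. They are also $\eta$-isolated from $J$. For $j\in J$, let $Q_j$ be a shortest fan in $U$ from $j$ to $J-j+r$. By Lemma 2.4, $\sum_{j\in J}\ell(Q_j)\le2\ell(U)$.

For a price $\theta$ occurring in $J$, let $J_\theta$ be the members with that price, and let $n_\theta$ count the members with higher price. Consider the smaller network $U_\theta=\bigcup_{j\in J_\theta}Q_j$.

By Lemma 2.5, all but $n_\theta$ members $j$ of $J_\theta$ have a fan to $J{\downarrow}j$ inside $U_\theta$. By Lemma 2.4, the shortest such fans have total length at most $2\ell(U_\theta)$. Each is longer than $\eta\theta$, because $U_\theta\subseteq U$. Therefore
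$$\theta\,|J_\theta|\le\theta\,n_\theta+\frac2\eta\sum_{j\in J_\theta}\ell(Q_j). \tag{2.2}$$

Sum over $\theta$. A demand $i$ contributes at most $p_i(1/4+1/16+\cdots)=p_i/3$ to $\sum_\theta\theta n_\theta$. Hence $p(J)\le p(J)/3+4\ell(U)/\eta$, and $p(J)\le6\ell(U)/\eta$. □

We keep $\kappa$ as a symbol because its value changes in Section 6.

The last lemma transfers a bound on sampled demands to unsampled ones. To *sample at rate $q$* is to put each demand $j$ in a set $F$ independently with probability $\min\{1,qw_j\}$.

LEMMA 2.7. *Let $F$ be sampled at rate $q>0$, and let $\psi_j$ be a non-negative function on subsets of $D-j$. Then*
$$\mathbf E\Big[\sum_{j\notin F}w_j\psi_j(F)\Big]\le\frac1q\,\mathbf E\Big[\sum_{j\in F}\psi_j(F-j)\Big].$$

PROOF. The set $F-j$ is independent of the event $j\in F$, and $w_j\mathbf{Pr}[j\notin F]\le\mathbf{Pr}[j\in F]/q$. □

## 3. SHALLOW-LIGHT SUBGRAPHS

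A demand with $d(j,r)=0$ can be given a route of cost zero. In this section and the next we set such demands aside.

Fix $\varepsilon\in(0,1]$ and let $\eta=1/\lceil5/\varepsilon\rceil$. Obtain $p_j$ by rounding $d(j,r)$ up to the nearest number of the form $(1+a\eta)4^z$, where $a$ and $z$ are integers and $0\le a<3/\eta$. These *standard prices* have at most $3/\eta$ types and satisfy
$$d(j,r)\le p_j\le(1+\eta)\,d(j,r).$$
Put $K=3\kappa/\eta$. In this section lengths are the costs $c_e$.

### 3.1 The Algorithm THIN

The input is a set $A\subseteq D$ and an edge set $U$ containing a route to $r$ for each member of $A$. Start with $F=A$, and repeat Steps (T1)–(T3) while $p(F)>32K\,c(U)/\eta$.

T1. Set $\sigma=8K\,c(U)/p(F)$. Mark each member of $F$ independently with probability $1/2$, and call the marked set $F'$.

T2. Let $F''$ consist of $F'$ and the unmarked members of $F$ that are $\sigma$-isolated from $F'$ in $U$.

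T3. If $p(F'')\le\frac34p(F)$, replace $F$ by $F''$.

When the loop ends, output the union $Y$ of $U$ and a cheapest route to $r$ for each member of $F$.

THEOREM 3.1. *Algorithm* THIN *runs in expected polynomial time. Its output satisfies $c(Y)\le(1+96\kappa/\eta^2)\,c(U)$, and contains for every $j\in A$ a route to $r$ of cost at most $(1+\eta)p_j\le(1+\varepsilon)d(j,r)$.*

PROOF. The cost bound follows from the stopping rule.

For the running time, note that isolation can be tested by a minimum-cost flow computation. Whether $j$ is isolated from $F'$ does not depend on its own mark. Hence the unmarked isolated demands have the same expected total price as the marked ones. By Lemma 2.6, the latter total is always at most $Kc(U)/\sigma=p(F)/8$. So $\mathbf E[p(F'')]\le\frac58p(F)$, and Step (T3) succeeds with probability at least $1/6$. Each success reduces $p(F)$ by a constant factor, so polynomially many suffice.

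Let $A=F_0\supseteq\cdots\supseteq F_n$ be the successive values of $F$, and let $\sigma_s$ be the parameter used to pass from $F_s$ to $F_{s+1}$. We have $\sigma_{n-1}<\eta/4$ and $\sigma_s\le\frac34\sigma_{s+1}$, so $\sum_s\sigma_s\le\eta$.

We show by backward induction that each $j\in F_s$ has a route in $Y$ of cost at most $(1+\sigma_s+\cdots+\sigma_{n-1})p_j$. This holds for $s=n$ by the definition of $Y$. A demand $j\in F_s\setminus F_{s+1}$ was not isolated, so it has a fan in $U$ to $F_{s+1}{\downarrow}j$ of cost at most $\sigma_sp_j$. Every demand in that target set has price at most $p_j$. By induction, each has a route in $Y$ of cost at most $(1+\sigma_{s+1}+\cdots+\sigma_{n-1})p_j$. Lemma 2.2 completes the step. □

Taking $A=D$ and computing $U$ by Jain's algorithm gives the following.

COROLLARY 3.2. *For every $k$ and $\varepsilon\in(0,1]$, one can find in expected polynomial time a subgraph that contains a route of cost at most $(1+\varepsilon)d(j,r)$ for each $j\in D$. Its cost is $O(\varepsilon^{-2})$ times that of the cheapest subgraph $k$-edge-connecting $D$ to $r$.*

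## 4. SINGLE-SINK BUY-AT-BULK

This section proves our main theorem.

THEOREM 4.1. *Every $k$-SSBB instance has, for each $\varepsilon\in(0,1]$, a routing $H$ such that*

*(a) $c(H_j)\le(1+\varepsilon)\,d(j,r)$ for every demand $j$, and*

*(b) $\mathrm{cost}_f(H)\le O(\varepsilon^{-2})\,Z_f^*$ for every cost function $f$.*

*A randomized algorithm finds such a routing with probability at least $1-\delta$, in expected time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

### 4.1 Rent-or-Buy Plans

Write $\mathrm{cost}_M$ and $Z_M^*$ for the cost and the optimum under $f(x)=\min\{x,M\}$. A *plan* is a pair $(X,H)$ consisting of a set of bought edges and a routing. Its *rent* is
$$\mathrm{rent}(X,H)=\sum_jw_j\,c(H_j\setminus X).$$
Charging $M$ for the edges of $X$ and the load for all other edges shows that
$$\mathrm{cost}_M(H)\le M\,c(X)+\mathrm{rent}(X,H). \tag{4.1}$$

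The following is the algorithm of [18], adapted to disjoint paths as in [6, 15].

LEMMA 4.2. *For any $M\ge1$ we can compute a random plan $(X,P)$ with $\mathbf E[Mc(X)+\mathrm{rent}(X,P)]\le4Z_M^*$. For $M=1$ its rent is zero.*

PROOF. Sample $F$ at rate $1/M$, and let $X$ be the output of Jain's algorithm for $F$. Let $P_j$ be a route minimizing $c(P_j\setminus X)$. Sampled demands pay no rent, and for $M=1$ all demands are sampled.

Let $U$ be the union of the routes of the members of $F$ in an optimal routing. An edge of optimal load $x_e$ lies in $U$ with probability at most $\min\{1,x_e/M\}$. Thus $M\,\mathbf E[c(U)]\le Z_M^*$, and $M\,\mathbf E[c(X)]\le2Z_M^*$.

Apply Lemma 2.2 with length zero on $X$. It shows that each $j\notin F$ has $c(P_j\setminus X)\le\lambda_E(j,F+r)$, where $\lambda$ is measured by $c$. By Lemmas 2.7 and 2.4, the expected rent is at most
$$M\,\mathbf E\Big[\sum_{j\in F}\lambda_U(j,F-j+r)\Big]\le2M\,\mathbf E[c(U)]\le2Z_M^*.\qquad□$$

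Let $W=\sum_jw_j$. For each $M=1,2,4,\ldots,2^{\lceil\log_2W\rceil}$, run this algorithm $\lceil\log_2((2+\log_2W)/\delta)\rceil$ times and keep the best plan. With probability at least $1-\delta$, each kept plan has value at most $8Z_M^*$. Assume from now on that this happens. Since $Z_{2M}^*\le2Z_M^*$, for every $M\in[1,W]$ some kept plan satisfies
$$Mc(X)+\mathrm{rent}(X,P)\le16Z_M^*. \tag{4.2}$$

Following Goel and Post [12], we pass to a geometric subsequence. Let $\gamma=48\kappa+27$. Label each plan by a pair $(B,R)$, where $B$ is $c(X)$ rounded up to an integer power of 2 and $R$ is the rent rounded up to an integer power of $\gamma$. Zero is left unchanged. Keep one plan for each coordinatewise minimal label. The survivors can be ordered as $(X_1,P^1),\ldots,(X_m,P^m)$ so that
$$R_1=0,\qquad B_{t+1}\le B_t/2,\qquad R_{t+1}\ge\gamma R_t.$$
Only $R_1$ and possibly $B_m$ are zero.

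### 4.2 The Algorithm ALLCOSTS

The algorithm first modifies the routings so that consecutive ones differ only inside a cheap edge set. It then shortens the routes. Set $H^1=P^1$.

S1. For $t=1,\ldots,m-1$, sample $F$ at rate $B_t/R_{t+1}$ and let
$$Y_t=\bigcup_{i\in F}\big(H_i^t\cup P_i^{t+1}\big).$$
For each demand $j$, let $H_j^{t+1}$ be a route inside $H_j^t\cup Y_t$ that minimizes the cost outside $X_{t+1}$.

S2. For $t=1,\ldots,m$, draw a fresh sample $F$ at rate $B_t/R_t$, taking $F=D$ when $t=1$. Run THIN on $F$ and $\bigcup_{i\in F}H_i^t$, and call the output $Y'_t$. Say that $j$ is *satisfied at level $t$* if $H_j^t\cup Y'_t$ contains a route for $j$ of cost at most $(1+2\eta)p_j$, where $p_j$ is its standard price.

S3. Give each demand $j$ such a route $H_j$ from the highest level at which it is satisfied.

Each iteration of (S1) is repeated until it meets the bounds of Lemma 4.4 below. Each iteration of (S2) is repeated until it meets those of Lemma 4.5.

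We start the analysis with a consequence of the Isolation Lemma. It says that demands lose little, in total, by using one another's routes in place of their own.

LEMMA 4.3. *Let $\ell$ be any non-negative edge lengths. Suppose $U$ contains a route for each $j\in F$, and let $P_j$ be any route for $j$. Let $g_j$ be the least length of a route for $j$ in $U\cup\bigcup_{i\in F-j}P_i$. Then*
$$\sum_{j\in F}g_j\le8\kappa\,\ell(U)+8\sum_{j\in F}\ell(P_j).$$

PROOF. Let $J=\{j\in F:g_j>8\ell(P_j)\}$. For this proof only, let the price $p_j$ of $j\in J$ be the power of 4 in $[g_j/8,\,g_j/2)$. Then $\ell(P_i)<p_i$ for all $i\in J$, so Lemma 2.2 gives
$$2p_j<g_j\le\lambda_U(j,J{\downarrow}j)+p_j.$$
Every member of $J$ is thus 1-isolated from $J$ in $U$. Lemma 2.6 gives $\sum_{j\in J}g_j\le8p(J)\le8\kappa\ell(U)$. The demands outside $J$ account for the second term. □

LEMMA 4.4. *Suppose $\mathrm{rent}(X_t,H^t)\le\gamma R_t$. With probability at least $1/3$, iteration $t$ of (S1) gives*
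$$c\big(Y_t\setminus(X_t\cup X_{t+1})\big)\le6B_t\quad\text{and}\quad\mathrm{rent}(X_{t+1},H^{t+1})\le\gamma R_{t+1}.$$

PROOF. Let $q=B_t/R_{t+1}$. The first quantity has expectation at most $q(\gamma R_t+R_{t+1})\le2B_t$.

For the second, let $\ell$ be zero on $X_{t+1}$ and equal to $c$ elsewhere. Put $U=\bigcup_{i\in F}H_i^t$, so that $\mathbf E[\ell(U)]\le B_t+q\gamma R_t\le2B_t$. For $S\subseteq D-j$, let $\psi_j(S)$ be the least length of a route for $j$ in
$$H_j^t\cup\bigcup_{i\in S}\big(H_i^t\cup P_i^{t+1}\big).$$
When $j\in F$ and $S=F-j$, this edge set is exactly $U\cup\bigcup_{i\in F-j}P_i^{t+1}$. By Lemmas 2.7 and 4.3, the expected new rent of the unsampled demands is at most
$$\frac1q\big(8\kappa\cdot2B_t+8qR_{t+1}\big)=(16\kappa+8)R_{t+1}.$$
A sampled demand can use $P_j^{t+1}$, so the sampled demands add at most $R_{t+1}$. The expected rent is therefore at most $\gamma R_{t+1}/3$. Apply Markov's inequality to both quantities. □

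By induction, $\mathrm{rent}(X_t,H^t)\le\gamma R_t$ holds for every $t$.

LEMMA 4.5. *There is $L=O(\kappa^2/\eta^2)$ such that, with probability at least $1/3$, iteration $t$ of (S2) gives*
$$c(Y'_t)\le LB_t\quad\text{and}\quad\sum_{j\text{ unsatisfied at level }t}w_jp_j\le LR_t.$$
*Every demand is satisfied at level 1.*

PROOF. Take $L=3(1+\gamma)(1+96\kappa/\eta^2)$, and write $U(S)=\bigcup_{i\in S}H_i^t$. By Theorem 3.1, each sampled demand $i$ has a route in $Y'_t$ of cost at most $(1+\eta)p_i$, and so is satisfied.

There are two boundary cases. If $t=1$, all demands are sampled and the rent is zero. Then $c(U(D))\le B_1$ and both bounds hold. If $t>1$ and $B_t=0$, nothing is sampled and $Y'_t=\emptyset$. In that case $\sum_jw_jp_j\le2\sum_jw_jc(H_j^t)\le2\gamma R_t$.

Otherwise let $q=B_t/R_t>0$. Then $\mathbf E[c(U(F))]\le(1+\gamma)B_t$, and Theorem 3.1 gives $\mathbf E[c(Y'_t)]\le LB_t/3$.

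If an unsampled demand $j$ is not $\eta$-isolated from $F$ in $U(F+j)$, then Lemma 2.2 shows that it is satisfied. Let $\psi_j(S)$ be $p_j$ if $j$ is $\eta$-isolated from $S$ in $U(S+j)$, and zero otherwise. Lemma 2.6 gives
$$\sum_{j\in F}\psi_j(F-j)\le3\kappa\,c(U(F))/\eta^2.$$
By Lemma 2.7, the sum over unsatisfied demands has expectation at most $3\kappa(1+\gamma)R_t/\eta^2\le LR_t/3$. Markov's inequality finishes the proof. □

PROOF OF THEOREM 4.1. Each iteration is repeated at most three times in expectation, which gives the running time. Part (a) holds because $(1+2\eta)(1+\eta)\le1+5\eta\le1+\varepsilon$.

For part (b), put $Y_m=\emptyset$ and
$$C_t=\bigcup_{s\ge t}(X_s\cup Y_s\cup Y'_s).$$
Since the $B_s$ decrease geometrically, $c(C_t)\le2(L+7)B_t$.

Consider the rent of the final routing $H$ when $C_t$ is bought. If $j$ receives its route at a level $s\ge t$, then
$$H_j\subseteq H_j^s\cup Y'_s\subseteq H_j^t\cup Y_t\cup\cdots\cup Y_{s-1}\cup Y'_s,$$
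so $H_j\setminus C_t\subseteq H_j^t\setminus X_t$. Any other demand is unsatisfied at level $t$, and its whole route costs at most $3p_j$. Hence $\mathrm{rent}(C_t,H)\le(\gamma+3L)R_t$.

Fix $M\in[1,W]$ and a plan $(X,P)$ satisfying (4.2). Some level $t$ has $B_t\le2c(X)$ and $R_t\le\gamma\,\mathrm{rent}(X,P)$. Applying (4.1) to $(C_t,H)$ gives
$$\mathrm{cost}_M(H)\le O(\gamma L)\cdot16Z_M^*=O(\kappa^3/\varepsilon^2)\,Z_M^*. \tag{4.3}$$

Finally, let $f$ be any cost function. Put $\Delta_M=f(M)-f(M-1)$ for $M=1,\ldots,W$, and $\Delta_{W+1}=0$. The numbers $a_M=\Delta_M-\Delta_{M+1}$ are non-negative, and $f(x)=\sum_Ma_M\min\{x,M\}$ for $x=0,\ldots,W$. Therefore $\mathrm{cost}_f(H)=\sum_Ma_M\mathrm{cost}_M(H)$, while $Z_f^*\ge\sum_Ma_MZ_M^*$. Part (b) follows from (4.3). □

## 5. VPN DESIGN

We may assume that no vertex is both a sender and a receiver. Otherwise, move its threshold $b_{in}$ to a new vertex attached to it by $k$ edges of cost zero. Let $w_v$ be the one positive threshold of a sender or receiver $v$. Let $M$ be the smaller of the total sender weight and the total receiver weight, and assume $M>0$.

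We use two standard facts. First, by Menger's theorem, an edge set containing routes between $u$ and $v$ and between $v$ and $v'$ also contains a route between $u$ and $v'$.

Second, fix a solution and an edge $e$. A *cover* for $e$ is a set of senders and receivers that includes an endpoint of every pair whose route uses $e$. By the max-flow min-cut theorem, $u_e$ is the least weight of a cover. In particular, $u_e\le M$.

The algorithm HUB has three steps.

V1. Choose a receiver $r$ minimizing $\sum_sw_s\,d(r,s)$, where the sum is over senders.

V2. Run ALLCOSTS with $\varepsilon=1$ and root $r$. The demands are all other senders and receivers, with weights $w$. Put $H_r=\emptyset$.

V3. For every sender $i$ and receiver $j$, choose a route $H_{ij}\subseteq H_i\cup H_j$.

THEOREM 5.1. *With probability at least $1-\delta$, algorithm* HUB *outputs a $k$-VPND solution that is within an absolute constant factor of optimal for every cost function simultaneously.*

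Fix a cost function $f$ and an optimal solution with routes $H_{ij}^*$, capacities $u_e^*$ and cost OPT. Define the cost function $\bar f(x)=f(\min\{x,M\})$.

LEMMA 5.2. *The single-sink instance of Step (V2) has $Z_{\bar f}^*\le3\,\mathrm{OPT}$.*

PROOF. Draw a sender $s$ and a receiver $t$ independently, each with probability proportional to its weight. Let $A_e$ be a cover of weight $u_e^*$ for $e$ in the optimal solution. Then
$$\mathbf{Pr}[s\in A_e\text{ or }t\in A_e]\le u_e^*/M.$$
Let $P$ be a cheapest route between $r$ and $s$. By the choice of $r$,
$$\mathbf E[c(P)]\le\mathbf E[d(t,s)]\le\mathbf E[c(H_{st}^*)]\le\sum_ec_eu_e^*/M.$$

Route each receiver $j$ to $r$ inside $H_{sj}^*\cup P$, and each sender $i$ inside $H_{it}^*\cup H_{st}^*\cup P$. Suppose $e\notin P$ and $s,t\notin A_e$. Then $e\notin H_{st}^*$, and only members of $A_e$ can use $e$, so its load is at most $u_e^*$. In every case the edge costs at most $c_ef(M)$ under $\bar f$. The expected cost of this routing is therefore at most
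$$\sum_ec_e\Big(f(u_e^*)+\frac{2u_e^*}{M}f(M)\Big).$$
Concavity gives $(u_e^*/M)f(M)\le f(u_e^*)$, which proves the lemma. □

PROOF OF THEOREM 5.1. The demands whose routes to $r$ use $e$ form a cover for $e$ in our solution. Hence $u_e\le\min\{x_e,M\}$, and our cost is at most $\mathrm{cost}_{\bar f}(H)$. By Theorem 4.1 and Lemma 5.2, this is $O(\mathrm{OPT})$. Neither the algorithm nor its success event depends on $f$. □

## 6. VERTEX-DISJOINT PATHS

In this section $k\ge2$, and the $k$ paths of a route must also be internally vertex-disjoint. Distances and optima are defined accordingly.

THEOREM 6.1. *For vertex-disjoint routes:*

*(a) Corollary 3.2 and Theorem 4.1 hold with $k^{O(1)}\varepsilon^{-2}$ in place of $O(\varepsilon^{-2})$.*

*(b) There is an expected polynomial-time algorithm for $k$-VPND whose output, for each fixed cost function, is a $k^{O(1)}$-approximation with probability at least $1/2$.*

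### 6.1 A Single Sink

A *vertex fan* from $j$ to a set $T\ni r$ is a fan in which every vertex other than $j$ and $r$ lies on at most one path. Let $\chi=2k+1$.

LEMMA 6.2. *For vertex-disjoint routes and vertex fans, with all target sets containing $r$, Lemma 2.2 holds unchanged. Lemmas 2.4 and 2.5 hold with their bounds multiplied by $\chi$. Lemma 2.6 holds with $\kappa=O(k^2\log k)$.*

PROOF. Given an edge set $N$ and $A\subseteq V-r$, build a network $N[A]$ as follows.

- Its points are the vertices and the incidences $(v,e)$. Each incidence $(r,e)$ is identified with $r$.
- An edge $e=uv$ becomes the link $\{(u,e),(v,e)\}$, of the same length.
- A vertex $v\ne r$ gives a link $h_v$ of length zero, consisting of $v$ and its incidences. There are $k$ copies of $h_v$ if $v\in A$, and one otherwise.

Fans from $j\in A$ in $N[A]$ correspond to fans in $N$ in which each vertex outside $A+r$ lies on at most one path. In particular, vertex fans from $j$ correspond to fans in $N[\{j\}]$.

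*Maximum Principle.* Repeat the proof of Lemma 2.2 in $N[\{j\}]$, where $N=Q\cup\bigcup_iP_i$. A point $i\in I$ lies only in the link $h_i$. We may therefore lower $\pi(i)$ to the minimum of $\pi$ on $h_i$ without decreasing the expression in Lemma 2.1. For the maximizing $i$, if it is not $r$, we then have $\pi'=\tau$ on all of $h_i$. With their first link removed, the paths of $P_i$ are link-disjoint and lead from $h_i$ to $r$. So $k\tau\le\sum_{e\in P_i}\nabla_e\pi'$ still holds, and the rest of the proof is unchanged.

*Packing.* For each $j\in J$ choose a shortest vertex fan to $T-j$, with each path stopping at its first target. It meets at most $k$ other members of $J$. Join $j$ to these members in a conflict graph. Every subgraph of the conflict graph has average degree at most $2k$, so it can be colored with $\chi$ colors.

Let $A$ be a color class and $j\in A$. The chosen fan is optimal for the flow LP in $N[\{j\}]$, and it does not use $h_v$ for any $v\in A-j$. Relaxing slack constraints of an LP preserves optimality, so the fan is also shortest in $N[A]$. Lemma 2.4 in $N[A]$ bounds the total length for this class by $2\ell(N)$.

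*Deletion.* For each exceptional $j$, choose a maximum family of link-disjoint paths to $T-j$ in $N[\{j\}]$, each stopping at its first target. There are fewer than $k$ of them. Color the exceptional demands as above. For a color class $A$, the same LP argument shows that these families remain maximum in $N[A]$. Each $j\in A$ thus has a fan to $T'-j$ in $N[A]$ but none to $T-j$. Lemma 2.5 gives $|A|\le|T'\setminus T|$.

*Isolation.* Split each type into $b=\lceil\log_4(3\chi+1)\rceil$ subtypes, within which distinct prices differ by a factor of at least $3\chi+1$. Repeat the proof of Lemma 2.6 for one subtype. The right side of (2.2) is multiplied by $\chi$, and now $\sum_j\ell(Q_j)\le2\chi\ell(U)$. Summing gives $p(J)\le p(J)/3+4\chi^2\ell(U)/\eta$. We may take $\kappa=6\chi^2b$. □

PROOF OF THEOREM 6.1(a). Sections 3 and 4 use routes only through Lemmas 2.2, 2.4 and 2.6, minimum-cost flow computations, and Jain's algorithm. Substitute Lemma 6.2 and Nutov's algorithm. The factor 4 in Lemma 4.2 becomes $O(k\log k)$, and the ratio in (4.3) becomes $O(\kappa^3k\log k/\varepsilon^2)$. □

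### 6.2 VPN Design

A single hub would be a single point of failure, so we use $k$ hubs on each side. A vertex may now be both a sender and a receiver. We count its two roles separately, both in weights and in covers.

PROOF OF THEOREM 6.1(b). Let $\alpha=k^{O(1)}$ be the ratio in part (a) for $\varepsilon=1$. We make at most $4k$ calls to that algorithm, with $\delta=1/(16k)$, so all succeed with probability at least $3/4$. Both capacities and $f$ are subadditive, so we may divide the pairs into families and add their costs.

Call the $k$ heaviest senders *special*, or all senders if there are fewer than $k$. Do the same for receivers. For a special sender $s$, route all receivers to $s$ by part (a), and use these routes for the pairs $(s,j)$. These pairs need capacity $\min\{b_{out}(s),x_e\}$ on $e$. Their routes in the optimal VPN form a single-sink routing of cost at most OPT under $x\mapsto f(\min\{b_{out}(s),x\})$. This family therefore costs at most $\alpha\,\mathrm{OPT}$. Treat the special receivers symmetrically.

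Suppose pairs remain. Let $M$ be the smaller of the total weights of the non-special senders and the non-special receivers. The remaining pairs need capacity at most $M$ on any edge. Put $\bar f(x)=f(\min\{x,M\})$.

Deal all senders into $k$ groups in round-robin order, heaviest first. Every sender dealt in one round is at least as heavy as every sender in the next, so each group has weight at least $M/k$. From group $a$ draw a hub $s_a$ with probability proportional to weight. Draw receiver hubs $t_1,\ldots,t_k$ in the same way. Use part (a) to route all receivers to each $s_a$, and all senders to each $t_b$. Also take a cheapest *core route* between each $s_a$ and each $t_b$.

For a remaining pair $(i,j)$, consider the union of the core routes, the routes from $i$ to the hubs $t_b$, and the routes from $j$ to the hubs $s_a$. Delete fewer than $k$ edges and vertices in total, sparing $i$ and $j$. Some $s_a$ and some $t_b$ survive. So do paths from $i$ to $t_b$, from $t_b$ to $s_a$, and from $s_a$ to $j$. By Menger's theorem the union contains a route between $i$ and $j$, which we assign to the pair.

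The cost of these pairs is at most the sum of the $\bar f$-costs of the $2k$ hub routings, plus $f(M)$ times the total cost of the core routes. Let $A_e$ be a minimum cover for $e$ in the optimal solution. Any one hub lies in $A_e$ with probability at most $\min\{1,ku_e^*/M\}$, and
$$f(M)\min\{1,ku_e^*/M\}\le k\,f(u_e^*).$$

If a hub is not in $A_e$, the optimal VPN routes to that hub put load at most $u_e^*$ on $e$. Each hub instance therefore has expected optimum at most $(1+k)\,\mathrm{OPT}$ under $\bar f$. Similarly, the optimal route between $s_a$ and $t_b$ uses $e$ only if one of them lies in $A_e$. Each core route thus contributes at most $2k\,\mathrm{OPT}$ in expectation.

By Markov's inequality, with probability at least $3/4$ the hub optima and core contributions sum to $O(k^3)\,\mathrm{OPT}$. If all calls also succeed, the total cost is $O(\alpha k^3)\,\mathrm{OPT}$. □

### 6.3 Lower Bounds

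Let $f_1(x)=x$, and let $f_0(x)=1$ for $x>0$, with $f_0(0)=0$.

PROPOSITION 6.3. *In each of the following settings there is a single-sink instance on which every routing costs at least $\sqrt{k-1}/2$ times the optimum under $f_0$ or under $f_1$:*

*(a) every demand needs $k$ vertex-disjoint paths;*

*(b) every demand needs its own number of edge-disjoint paths, at most $k$.*

PROOF. Let $m=k-1$. Both instances have $m$ demands of weight one. Each demand has a *private* edge of cost $1/\sqrt m$, and there is one *shared* edge of cost 1. All other edges are free.

For (a), the demands form a clique. Each is joined to $r$ by a free edge and by its private edge, and to an extra vertex $v$ by a free edge. The shared edge is $vr$.

For (b), take demands $v_1,\ldots,v_m$ and put $v_{m+1}=r$. Join $v_j$ to $v_{j+1}$ by $j$ free edges and by its private edge. The shared edge is $v_1r$. Demand $v_j$ needs $j+1$ paths.

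In both instances, a demand can be routed using the free edges together with either its private edge or the shared edge. It must also use one of these two. In (a), without them it is separated from $r$ by its free edge to $r$ and the other $m-1$ demands. In (b), without them only $j$ edges leave $\{v_1,\ldots,v_j\}$.

Thus $Z_{f_0}^*\le1$ and $Z_{f_1}^*\le\sqrt m$. If at least half the demands use their private edges, the $f_0$-cost is at least $\sqrt m/2$. Otherwise at least half use the shared edge, and the $f_1$-cost is at least $m/2$. □

## 7. CONCLUSIONS

With a common edge-connectivity requirement, shallow-light subgraphs, simultaneous single-sink buy-at-bulk and VPN design all have guarantees independent of the number of failures tolerated.

Several questions remain. The best cost factor in Theorem 4.1 lies between orders $1/\varepsilon$ and $1/\varepsilon^2$, and we do not know where. We have no deterministic version of THIN. For vertex-disjoint paths, our polynomial in $k$ is far above the $\sqrt k$ lower bound. Finally, Proposition 6.3 rules out only simultaneous guarantees when requirements differ, and leaves open a constant factor for a single known cost function.
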